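\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Was}{d_{\mathrm{W}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\Dec}{Dec}

\title{Learning generative networks is hard\\ with two neurons per output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the width at which learning a generative network becomes computationally hard. The network maps a standard Gaussian vector to $\R^d$, each output is a signed sum of $p$ ReLU neurons, and only the outputs are observed. An efficient algorithm was known for $p=1$ with nonnegative biases. Hardness was known for $p$ of about $\log d$, and only for statistical query algorithms. We prove that the threshold lies between one and two neurons. Under the standard assumption that learning parity with noise is hard, no polynomial-time algorithm learns networks with $p=2$ in total variation or in Wasserstein distance. This holds even if the weights are polynomially bounded integers, the weight matrix has polynomial condition number, and the learner may return any efficient sampler. We also prove an unconditional statistical query lower bound of $2^{d^{\Omega(1)}}$, and a superpolynomial one for the coordinatewise absolute value of a centered Gaussian vector. For $p=1$ we give a polynomial-time algorithm for biases of either sign.
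\end{abstract}

\section{Introduction}
Neural networks are widely used to describe probability distributions. Generative adversarial networks and variational autoencoders, for instance, both produce a sample by feeding a standard Gaussian vector to a network (see, e.g., \citealp{Goodfellow2014,Kingma2014}). The Gaussian input is never observed, so the model has to be fitted to the outputs alone. Even when the data do come from a small network, it is not clear that an efficient method can reproduce their distribution.

We want to find the smallest networks for which this task is hard. We consider samples $X=F(z)\in\R^d$, where $z$ is a standard Gaussian vector and
\begin{equation}\label{eq:net}
F_i(z)=\sum_{j=1}^{p}a_{ij}\left(\langle w_{ij},z\rangle+b_{ij}\right)_+,\qquad a_{ij}\in\{-1,1\},\quad i=1,\dots,d .
\end{equation}
Here $t_+=\max\{t,0\}$, and we call $p$ the width. Following \citet{Kearns1994}, the learner has to return a sampler for some distribution close to that of $X$. It need not recover the weights, and its sampler need not be a network.

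For width one, \citet{Wu2019} gave an algorithm that is polynomial in the dimension, the inverse accuracy and the condition number, provided that the biases are nonnegative. They also raised the problem of adding a second, linear layer, and solved a special case by nonnegative matrix factorization. \citet{Jalal2023} bounded the sample complexity of a conditional version of the width-one model. \citet{Bhattacharyya2025} treated more general coordinatewise censoring, assuming that every pair of coordinates is often observed together. For polynomial maps of a Gaussian vector, \citet{Chen2023} obtained efficient algorithms in a smoothed setting.

In the other direction, \citet{Kearns1994} derived hardness for general samplers from pseudorandom functions. For ReLU networks, the first lower bounds were consequences of results on supervised learning, and needed at least two hidden layers and polynomially many neurons per output \citep{Daniely2021,ChenGKM2022}. The closest result to ours is that of \citet{ChenLiLi2022}. Using the moment-matching framework of \citet{Diakonikolas2017}, they proved a superpolynomial statistical query lower bound for (\ref{eq:net}) with width about $\log d$. In that approach the width grows with the number of matched moments, so a constant width yields only a polynomial bound. Two questions therefore remained open. Can networks of constant width be learned in polynomial time? Does hardness for narrow networks extend from statistical query algorithms to all efficient algorithms?

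We settle both questions. Networks of width two cannot be learned in polynomial time unless parities can be learned with constant noise (Proposition \ref{prop:lpn}). Statistical query algorithms need $2^{d^{\Omega(1)}}$ queries or tolerance $2^{-d^{\Omega(1)}}$, unconditionally (Proposition \ref{prop:sq}). A bound of $d^{\Omega(\log d/\log\log d)}$ holds even for $X=|Wz|$, where there are no biases and the two neurons of each output are opposite (Proposition \ref{prop:abs}). Under the conditions of the first two results, networks of width one can be learned in polynomial time (Proposition \ref{prop:one}), so width two is optimal.

The main construction rests on the identity
\begin{equation}\label{eq:gate}
(t+h)_++(t-h)_+=t+\max\{|t|,|h|\}.
\end{equation}
Two neurons thus form a gate. It shows $|h|$ when $t$ is near zero, it shows nothing when $t$ is very negative, and it never shows the sign of $h$. We use such gates to run a branching program on the hidden signs of Gaussian variables. Masking a branching program by random group elements goes back to \citet{Kilian1988}, and noisy parities were embedded in hidden Markov models by \citet{Mossel2005}. Our program computes authentication tags of the kind introduced by \citet{Kiltz2011}, and we analyze them by a hybrid argument in the style of \citet{Naor1997} and \citet{ChenWee2013}. The new step is the realization of such programs with two neurons per output.

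Section \ref{sec:2} describes the networks, the statistical query model and the parity assumption. Section \ref{sec:3} contains the results and their proofs, and Section \ref{sec:4} gives our conclusions. One technical lemma is proved in Appendix \ref{app}.

\section{Generative networks, statistical queries and noisy parities}\label{sec:2}

\subsection{Generative networks}
We write $\|\cdot\|$ for the Euclidean norm, $\TV$ for the total variation distance, and $\Was$ for the Wasserstein distance of order one with Euclidean cost. Absolute values and signs of vectors are taken coordinatewise.

\begin{definition}
For $B\ge1$, the class $\cN_p(d,B)$ consists of the networks (\ref{eq:net}) with $\|w_{ij}\|\le B$, $|b_{ij}|\le B$ and $WW^\top\succeq I$, where $W$ is the matrix whose rows are the $pd$ vectors $w_{ij}$. The law of $F(z)$ is denoted by $P_F$.
\end{definition}

Our lower bounds hold for the following weak notion of learning.

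\begin{definition}
A distribution $\hat P$ is \emph{close} to $P$ if $\TV(\hat P,P)\le0.9$ or $\Was(\hat P,P)\le1$. An algorithm \emph{learns} a class of networks if, for every $F$ in the class, it returns a distribution close to $P_F$ with probability at least $2/3$.
\end{definition}

A polynomial-time learner reads independent samples of $P_F$ to polynomially many bits. It returns a randomized polynomial-time program that produces samples of $\hat P$ up to a rounding error of norm at most one. Gaussian variables can be generated to polynomially many bits with exponentially small statistical error, and we do not mention this error again.

We say that a set $A$ \emph{captures} $P$ if, with probability at least $0.95$, the closed ball of radius $3$ around $X\sim P$ lies in $A$. If $\hat P$ is close to $P$, there is a coupling in which $\|X-\hat X\|\le2$ with probability at least $0.1$. Hence, if $A$ captures $P$ and $\hat P$ is close to $P$, then
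\begin{equation}\label{eq:capture}
\Pr_{\hat X\sim\hat P}\left[\text{the closed unit ball around $\hat X$ lies in $A$}\right]\ge0.05 .
\end{equation}

\subsection{Statistical queries}
A statistical query algorithm \citep{Kearns1998,Feldman2017} does not see samples. It adaptively chooses measurable functions $f:\R^d\to[-1,1]$, and an oracle answers each with a number within a tolerance $\tau$ of $Pf:=\int f\,\mathrm{d}P$. The algorithm has to succeed against every such oracle. Its running time and the form of its output are unrestricted. We use the following version of the usual variance argument.

\begin{lemma}\label{lem:sq}
Let $s$ be uniform on a finite set, and let $A_s$ capture $P_s$ for every $s$. Suppose that each fixed point lies in $A_s$ with probability at most $\alpha$, and that $\Var_s(P_sf)\le M^{-4}$ for every query $f$. Then an algorithm making at most $M$ queries of tolerance $1/M$ returns, for some $s$ and some oracle, a distribution close to $P_s$ with probability at most $1/M+20\alpha$.
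\end{lemma}
\begin{proof}
Let the oracle answer $\E_sP_sf$ whenever this is allowed. Fix the random bits of the algorithm, and consider the run in which every answer has this form. Its queries and its output $\hat P$ do not depend on $s$. By Chebyshev's inequality, the true run differs from this one with probability at most $M\cdot M^{-2}$ over $s$. Since $\E_s\hat P(A_s)\le\alpha$, it follows from (\ref{eq:capture}) and Markov's inequality that $\hat P$ is close to $P_s$ with probability at most $20\alpha$. Averaging over the random bits proves the lemma.
\end{proof}

\subsection{Noisy parities and branching programs}
Fix $\beta\in(0,1)$. For a uniform secret $s\in\Ft^n$, the \emph{parity oracle} returns independent pairs $(r,\nu(-1)^{\langle r,s\rangle})$, where $r\in\Ft^n$ is uniform and $\nu$ is an independent sign with mean $\beta$. The \emph{uniform oracle} returns independent uniform elements of $\Ft^n\times\{-1,1\}$.

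The assumption that learning parity with noise is hard (the \emph{LPN assumption}) states that, for some constant $\beta$, no polynomial-time algorithm distinguishes the two oracles with inverse polynomial advantage. It is equivalent to the hardness of recovering $s$ (see \citealp{Blum1993,Katz2006}).

\begin{definition}
A \emph{branching program} on $m$ input bits is a directed acyclic multigraph with one sink and with $\ell$ marked sources $u_1,\dots,u_\ell$. Every node $u$ other than the sink has an index $i(u)\in\{1,\dots,m\}$ and two outgoing edges, labeled $0$ and $1$. The \emph{size} $S$ is $m$ plus the number of nodes.

An input $x\in\{0,1\}^m$ \emph{selects} at each node $u$ the edge labeled $x_{i(u)}$. Given signs $\sigma=(\sigma_e)$ on the edges, $\pi_u(x)$ denotes the product of the signs on the selected path from $u$ to the sink. A \emph{noisy example} is a pair $(x,y)$, where $x$ is uniform and $y_l=\nu_l\pi_{u_l}(x)$ for independent signs $\nu_1,\dots,\nu_\ell$ with mean $\beta$.
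\end{definition}

The graph will always be public, and only the signs will be secret.

\section{Main results}\label{sec:3}

\subsection{Simulation of branching programs by networks of width two}
The following lemma constructs a network whose output reveals a noisy value of a branching program and essentially nothing else about its signs.

\begin{lemma}\label{lem:sim}
Fix $\beta\in(0,1)$ and a sequence of branching programs of size $S=S(n)\le n^{O(1)}$. Put $K=nS$ and let $d\ge K^5$. For large $n$, there are networks $F_\sigma\in\cN_2(d,2d)$ with integer parameters, a randomized map $\Sim$ and a deterministic map $\Dec$ with the following properties. Both maps are computable from the graph in time polynomial in $d$, and neither depends on $\sigma$.
\begin{enumerate}
\item[(a)] Applied to a noisy example, $\Sim$ returns a vector whose law is within total variation distance $2^{-n}$ of $P_{F_\sigma}$.
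\item[(b)] The output $X$ of $F_\sigma$ is coupled with independent variables $x,\mu_1,\dots,\mu_\ell$, where $x$ is a uniform input and each $\mu_l$ is a sign with mean at least $1/(2n)$. With probability $1-O(1/n)$, every $X'$ with $\|X'-X\|\le3$ satisfies
\[
\Dec(X')=\left(x,\ (\mu_l\pi_{u_l}(x))_{l\le\ell}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The network.} Take independent variables $T_i\sim N(0,K^6)$ for the input bits, $H_u\sim N(S,K^2)$ for the marked sources, and $H_u\sim N(0,K^2)$ for all other nodes except the sink. At the sink put $H_u=K$. Let $x_i=\mathbf 1\{T_i>0\}$ and $\mu_l=\sgn H_{u_l}$. Since $S/K=1/n$, we have $\E\mu_l=\Pr[|N(0,1)|\le1/n]\ge1/(2n)$.

For an edge $e$ from $u$ to $u'$, put
\[
J_e=H_u+\sigma_eH_{u'},\qquad
T_e=\begin{cases}T_{i(u)}&\text{if $e$ has label }1,\\ -T_{i(u)}&\text{if $e$ has label }0.\end{cases}
\]
Thus $e$ is selected exactly when $T_e>0$. The coordinates of $X/K$ are
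\begin{align}
&(T_i+\zeta)_+-(-T_i+\zeta')_+ &&\text{for each input bit } i,\label{eq:out1}\\
&(H_u+\zeta)_++(-H_u+\zeta')_+ &&\text{for each node } u,\label{eq:out2}\\
&(T_e-c+J_e+\zeta)_++(T_e-c-J_e+\zeta')_+ &&\text{for each edge $e$ and integer } c\in[K^2,K^4].\label{eq:out3}
\end{align}
Every coordinate has its own independent noises $\zeta,\zeta'\sim N(0,K^{-2})$. There are at most $S+2SK^4\le K^5$ such coordinates, and we add coordinates $\zeta_++\zeta'_+$ until there are $d$.

After multiplication by $K$, every neuron is an affine function of standard Gaussian variables with integer coefficients. Its weight vector has norm at most $K^4+2K^2+1\le2d$, and its bias has absolute value at most $K^5+2K^2\le2d$. Each neuron has a private input of weight one, so $WW^\top\succeq I$.

\emph{Proof of (a).} Suppose that $|H_u|\le K^2/3$ for all nodes and that all noises in (\ref{eq:out1})--(\ref{eq:out3}) have absolute value at most one. If $e$ is not selected, both arguments in (\ref{eq:out3}) are then at most $-K^2+2K^2/3+1<0$. Hence, except with probability $e^{-\Omega(n^2)}$, $X$ equals the vector $\tilde X$ in which all coordinates belonging to unselected edges are set to zero.

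Define $\tau_u=\pi_u(x)\sgn H_u$, so that $\tau_u=1$ at the sink. A selected edge $e$ from $u$ to $u'$ satisfies $\pi_u(x)=\sigma_e\pi_{u'}(x)$, and therefore
\begin{equation}\label{eq:J}
|J_e|=\big|\,|H_u|+\tau_u\tau_{u'}|H_{u'}|\,\big| .
\end{equation}
Changing the sign of $H_u$ in (\ref{eq:out2}), or of $J_e$ in (\ref{eq:out3}), has the same effect as exchanging $\zeta$ and $\zeta'$. So the conditional law of $\tilde X$ given $(T,H)$ is an explicit function of $(T,|H|,\tau)$, and this function does not involve $\sigma$. It remains to generate $(T,|H|,\tau)$.

Given $T$ and $|H|$, the signs $\tau_u$ are independent. They are uniform at all nodes other than the marked sources and the sink. At a marked source, $\tau_{u_l}=\mu_l\pi_{u_l}(x)$, and $\mu_l$ has conditional mean
\[
\theta_l=\tanh\left(\frac{|H_{u_l}|}{nK}\right).
\]
On input $(x,y)$, the map $\Sim$ draws $T$ conditionally on $x$, and draws $|H|$ and the uniform signs. It then sets $\tau_{u_l}=y_l\nu_l'$, where $\nu'_l$ is an independent sign with mean $\min\{1,\theta_l/\beta\}$. This gives the correct conditional law unless some $|H_{u_l}|$ exceeds $\beta nK$, which has probability $e^{-\Omega(n^2)}$. This proves (a).

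\emph{Proof of (b).} Consider the event that all noises in (\ref{eq:out1})--(\ref{eq:out3}) have absolute value at most one, that $K^2\le|T_i|\le K^4$ for all $i$, and that $|H_u|\ge15$ for all $u$. It fails with probability at most $15S/K+e^{-\Omega(n^2)}=O(1/n)$. On this event, each coordinate of $X'/K$ of the types (\ref{eq:out1})--(\ref{eq:out3}) is within $3$ of its value without noise.

The map $\Dec$ reads from (\ref{eq:out1}) and (\ref{eq:out2}) numbers $\hat T_i$ and $\hat H_u$ within $3$ of $T_i$ and $|H_u|$. The signs of the $\hat T_i$ give $x$, and hence the selected edges. For a selected edge $e$ from $u$ to $u'$, it takes the integer $c\in[K^2,K^4]$ nearest to $|\hat T_{i(u)}|$, so that $|T_e-c|\le4$. By (\ref{eq:gate}), the corresponding coordinate $\hat J_e$ of $X'/K$ is within $4+4+3=11$ of $|J_e|$. By (\ref{eq:J}),
\[
|J_e|-\max\{|H_u|,|H_{u'}|\}=\tau_u\tau_{u'}\min\{|H_u|,|H_{u'}|\}.
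\]
The number $\hat J_e-\max\{\hat H_u,\hat H_{u'}\}$ differs from this by at most $14$, so its sign is $\tau_u\tau_{u'}$. Finally, $\Dec$ multiplies these signs along the selected path from $u_l$ to the sink and obtains $\tau_{u_l}=\mu_l\pi_{u_l}(x)$. With a fixed rule for ties, this defines $\Dec$ on all of $\R^d$.
\end{proof}

\subsection{Hardness of learning networks of width two}
It would not be enough to apply Lemma \ref{lem:sim} to a single parity. A learner might produce new noisy examples without revealing the secret, and a reduction that does not know the secret could not check them. We therefore use a program whose outputs can be checked with part of the secret.

The secret $s$ consists of $2n$ vectors $s_{i,a}\in\Ft^n$, for $1\le i\le n$ and $a\in\{0,1\}$. The \emph{key} of $v\in\{0,1\}^n$ is
\[
\kappa_s(v)=\sum_{i=1}^ns_{i,v_i}\in\Ft^n .
\]
Let $\ell=n^3$. The input of the program is $x=(v,r)$, where $r=(r_1,\dots,r_\ell)$ and $r_l\in\Ft^n$. For each $l$, the program contains a chain of $n$ stages from $u_l$ to the sink. The first node of stage $i$ reads $v_i$ and moves to one of two lanes, indexed by $a=v_i$. A lane consists of $n$ nodes in series and ends at the first node of the next stage, or at the sink. Its $j$th node reads the $j$th bit of $r_l$, and both of its edges lead to the next node. The edge labeled $1$ has sign $(-1)^{(s_{i,a})_j}$. All other edges have sign $+1$. Then
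\[
\pi_{u_l}(v,r)=(-1)^{\langle r_l,\kappa_s(v)\rangle},\qquad S=\Theta(n^5),\qquad K^5=\Theta(n^{30}).
\]
Let $P_s$ be the law of the network given by Lemma \ref{lem:sim}.

Call a triple $(v,r,y)$ \emph{valid} for $\kappa\in\Ft^n$ if $r_1,\dots,r_\ell$ are distinct and
\begin{equation}\label{eq:valid}
\sum_{l=1}^\ell y_l(-1)^{\langle r_l,\kappa\rangle}\ge\frac{\ell}{4n}.
\end{equation}
For $V\subseteq\{0,1\}^n$, let $A_s(V)$ be the set of points of $\R^d$ whose decoding $(v,r,y)$ is valid for $\kappa_s(v)$ and has $v\notin V$.

\begin{lemma}\label{lem:valid}
A fixed triple is valid for a uniform $\kappa$ with probability at most $16/n$. If $n$ is large and $|V|\le2^{n/2}$, then $A_s(V)$ captures $P_s$ for every $s$.
\end{lemma}
\begin{proof}
Distinct characters of $\Ft^n$ are orthonormal. So if the $r_l$ are distinct, the sum in (\ref{eq:valid}) has second moment $\ell$, and (\ref{eq:valid}) holds with probability at most $16n^2/\ell=16/n$.

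On the event of Lemma \ref{lem:sim}(b), every point within distance $3$ of $X$ has the same decoding, and for $\kappa=\kappa_s(v)$ the sum in (\ref{eq:valid}) is $\sum_l\mu_l$. This variable has mean at least $\ell/(2n)$ and variance at most $\ell$, so it is below $\ell/(4n)$ with probability at most $16/n$. The probability that $v\in V$ or that two of the $r_l$ coincide is at most $(|V|+\ell^2)2^{-n}$. All failure probabilities tend to zero.
\end{proof}

\begin{proposition}\label{prop:lpn}
Under the LPN assumption, no polynomial-time algorithm learns $\cN_2(d,2d)$. This remains true for the subclass of networks with integer parameters.
\end{proposition}
\begin{proof}
Suppose that there is such a learner. Let $\beta$ be the constant of the assumption, let $d=K^5$, and let $N=n^{O(1)}$ be the number of samples used. We stop the learner and its sampler if they exceed their polynomial time bounds.

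Define a forger as follows. It receives $N$ noisy examples $(v,r,y)$, applies $\Sim$ to each, and runs the learner. It then draws one point from the returned sampler and outputs its decoding $(v^*,r^*,y^*)$. The forger \emph{wins} if this triple is valid for the key of $v^*$, and $v^*$ is not in the set $V$ of first components of the examples.

By Lemma \ref{lem:sim}(a), the returned distribution is close to $P_s$ with probability at least $2/3-N2^{-n}$. Condition on such a distribution and on $V$. By Lemma \ref{lem:valid} and (\ref{eq:capture}), the drawn point lies in $A_s(V)$ with probability at least $0.05$. So for large $n$ the forger wins with probability at least $0.03$.

For $0\le j\le n$, game $j$ is the same experiment with a uniform secret $s$ and with the keys
\[
\kappa^{(j)}(v)=\kappa_s(v)+\Phi_j(v_1,\dots,v_j),
\]
where $\Phi_j:\{0,1\}^j\to\Ft^n$ is an independent uniformly random function. These keys are used both for the examples and for the winning condition. Let $p_j$ be the winning probability. The constant $\Phi_0$ can be absorbed into $s_{1,0}$ and $s_{1,1}$, so $p_0\ge0.03$. In game $n$, the keys of different $v$ are independent and uniform. The key of $v^*\notin V$ is then independent of the forger's view, and Lemma \ref{lem:valid} gives $p_n\le16/n$.

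For $1\le i\le n$, $j\in\{i-1,i\}$ and $a\in\{0,1\}$, we define a polynomial-time test $D_{i,j,a}$ with access to an oracle. It draws all parts of $s$ except $s_{i,1-a}$, and draws the values of $\Phi_j$ when they are needed. It can thus compute $\kappa^{(j)}(v)$ whenever $v_i=a$. To make an example, it draws $v$ uniformly. If $v_i=a$, it generates $r$ and $y$ as in game $j$. Otherwise it takes $\ell$ pairs $(r_l,y'_l)$ from the oracle and sets
\[
y_l=y_l'(-1)^{\langle r_l,\kappa'\rangle},\qquad \kappa'=\sum_{i'\ne i}s_{i',v_{i'}}+\Phi_j(v_1,\dots,v_j).
\]
It runs the forger on $N$ such examples, and accepts if $v_i^*=a$ and the forger wins. This condition does not involve $s_{i,1-a}$.

Let $q_{i,j,a}$ and $q'_{i,j,a}$ be the acceptance probabilities with the parity oracle and the uniform oracle. With the parity oracle, whose secret plays the role of $s_{i,1-a}$, the test reproduces game $j$. Hence $q_{i,j,0}+q_{i,j,1}=p_j$. With the uniform oracle, the examples with $v_i\ne a$ have uniform labels whatever $\Phi_j$ is. On the set $\{v:v_i=a\}$, the functions $\Phi_{i-1}(v_1,\dots,v_{i-1})$ and $\Phi_i(v_1,\dots,v_{i-1},a)$ have the same law. Hence $q'_{i,i-1,a}=q'_{i,i,a}$, and
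\[
\sum_{i=1}^n\sum_{a=0}^1\left[(q_{i,i-1,a}-q'_{i,i-1,a})-(q_{i,i,a}-q'_{i,i,a})\right]=p_0-p_n\ge0.02
\]
for large $n$. Choose one of the $4n$ tests uniformly, and reverse its answer if $j=i$. This distinguishes the two oracles with advantage at least $1/(200n)$, contrary to the LPN assumption.
\end{proof}

\begin{remark}
The obstacle is purely computational. Once the signs $a_{ij}$ are fixed, the output of a network in $\cN_2(d,B)$ is a fixed function of a Gaussian vector in $\R^{2d}$ with bounded mean and with covariance between $I$ and $2dB^2I$. The class therefore has an $\varepsilon$-net in total variation of size $\exp(O(d^2\log(dB/\varepsilon)))$. Selection from this net needs only polynomially many samples (see \citealp{Devroye2001}).
\end{remark}

The same networks give an unconditional bound.

\begin{proposition}\label{prop:sq}
There is $c>0$ such that, for large $d$ and $M=2^{cd^{1/30}}$, no algorithm learns $\cN_2(d,2d)$ with at most $M$ statistical queries of tolerance $1/M$.
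\end{proposition}
\begin{proof}
Take $\beta=1/2$ and the largest $n$ with $K^5\le d$. For a query $f$, let $g_v(\kappa)\in[-1,1]$ be the expectation of $f(\Sim(v,r,y))$ when $v$ is fixed and has key $\kappa$. By Lemma \ref{lem:sim}(a),
\[
\Big|P_sf-2^{-n}\sum_vg_v(\kappa_s(v))\Big|\le2\cdot2^{-n}.
\]
For uniform $s$, the keys $\kappa_s(v)$ are pairwise independent. The average over $v$ therefore has variance at most $2^{-n}$, and $\Var_s(P_sf)\le4\cdot2^{-n}$. By Lemma \ref{lem:valid}, Lemma \ref{lem:sq} applies with $A_s=A_s(\emptyset)$, $\alpha=16/n$ and $M=2^{n/5}$.
\end{proof}

\subsection{Hardness of learning absolute values of Gaussian vectors}
Since $|t|=t_++(-t)_+$, the map $z\mapsto|Wz|$ is a network of width two. It has no biases, so the gates (\ref{eq:out3}) are not available. Instead we hide signs inside noisy subset sums.

For a multiple $k$ of $8$, put $\delta=2^{-k/2}$ and $\lambda=2^{-15k/8}$. A \emph{block} consists of independent standard Gaussian variables $g\in\R^k$, $h\in\R^k$ and $\xi\in\R$, together with
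\[
y=\sum_{j=1}^kg_j+\delta\sum_{j=1}^kh_j+\lambda\xi,\qquad R=(|g|,|h|,|y|).
\]
For any $(a,b,t)\in\R^k\times\R^k\times\R$, let $\cL_\rho(a,b,t)$ be the set of $\tau\in\{-1,1\}^k$ such that
\begin{equation}\label{eq:list}
\big|\,|\langle\epsilon,a\rangle+\delta\langle\tau,b\rangle|-t\,\big|\le\rho\quad\text{for some }\epsilon\in\{-1,1\}^k .
\end{equation}
The next lemma says that $R$ predicts no parity of $\sgn h$, although it confines $\sgn h$ to a short list. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:block}
For large $k$ and every nonempty $C\subseteq\{1,\dots,k\}$,
\[
\E\,\bigg|\E\Big[\prod_{j\in C}\sgn h_j\ \Big|\ R\Big]\bigg|\le2^{-k/20},\qquad \E\,|\cL_{7k\lambda}(R)|\le16k\,2^{k/8}.
\]
\end{lemma}

\begin{proposition}\label{prop:abs}
Let $d$ be large, let $k$ be a multiple of $8$ with $\log_2d\le k\le d^{1/5}$, and put $M=d^{\,k/(160\log_2k)}$. Consider the networks $z\mapsto|Wz|$, where $W$ is a $d\times d$ integer matrix with entries bounded by $2^{3k}$ and $WW^\top\succeq I$. No algorithm learns this class with at most $M$ statistical queries of tolerance $1/M$. In particular, $M=d^{\Omega(\log d/\log\log d)}$ is attained with entries bounded by $d^4$.
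\end{proposition}
\begin{proof}
Let $\gamma=\lfloor\log d/\log k\rfloor-2$, so that $\gamma\ge3$ and $\gamma\ge\log d/(2\log k)$. By a theorem of \citet{Erdos1963}, there is a $k$-regular graph with girth at least $\gamma$ and with $n\le k^\gamma$ vertices. Let $\mathcal E$ be its set of $nk/2$ edges, each with a fixed orientation. Put an independent block at every vertex $v$, and index the entries of $h_v$ by the edges at $v$. For $s\in\{-1,1\}^{\mathcal E}$ and $e=(v,v')$, put
\[
t_e=h_{v,e}+s_eh_{v',e}+\lambda\xi_e ,
\]
with new standard Gaussian variables $\xi_e$. The vector $X$ consists of all $R_v$ and all $|t_e|$. These are at most $3nk\le d$ coordinates, and we pad them with absolute values of new standard Gaussian variables.

Thus $X=|W_sz|$, where the nonzero entries of $W_s$ are $\pm1$, $\delta$ and $\lambda$. The entries of $W_s^{-1}$ are at most $1/\lambda$ in absolute value, so the least singular value of $W_s$ is at least $\lambda/d\ge2^{-3k}$. Therefore $2^{3k}W_s$ belongs to the class. We verify the conditions of Lemma \ref{lem:sq} before this rescaling, with capturing balls of radius $\lambda\ge3\cdot2^{-3k}$.

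\emph{The variance.} Let $N_e=\sgn(h_{v,e}h_{v',e})$ and $\xi'_e=\xi_e\sgn h_{v,e}$. The $\xi'_e$ are independent of all blocks, and
\[
|t_e|=\big|\,|h_{v,e}|+s_eN_e|h_{v',e}|+\lambda\xi'_e\,\big| .
\]
So $X$ is a fixed function of $U=((R_v)_v,(\xi_e')_e)$ and of the products $s_eN_e$. For $C\subseteq\mathcal E$, write $\chi_C(s)=\prod_{e\in C}s_e$ and $m_C=\E[\chi_C(N)\mid U]$. A query has a Fourier expansion $f(X)=\sum_Cf_C(U)\chi_C(s)\chi_C(N)$ with $\sum_Cf_C^2\le1$. Hence
\[
\Var_s(P_sf)=\sum_{C\ne\emptyset}\left(\E[f_Cm_C]\right)^2\le\max_{C\ne\emptyset}\E m_C^2 .
\]
By independence of the blocks, $m_C$ is the product over $v$ of the independent variables $\E[\prod_{e\in C,\,e\ni v}\sgn h_{v,e}\mid R_v]$. Negating all variables of a block preserves $R_v$, so $m_C=0$ unless all degrees in $C$ are even. In that case a nonempty $C$ contains a cycle, and meets at least $\gamma$ vertices. Lemma \ref{lem:block} gives $\E m_C^2\le2^{-k\gamma/20}\le M^{-4}$.

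\emph{The capturing sets.} For $x\in\R^d$, let $x_v$, $x_{v,e}$ and $x_e$ be the entries in the positions of $R_v$, $|h_{v,e}|$ and $|t_e|$. Put $D_e(x)=1$ if $x_e>\max\{x_{v,e},x_{v',e}\}$, and $D_e(x)=-1$ otherwise. Let $A_s$ be the set of $x$ such that $\prod_v|\cL_{4k\lambda}(x_v)|\le2^{nk/4}$ and there are $\tau_v\in\cL_{4k\lambda}(x_v)$ with
\[
s_e=D_e(x)\,\tau_{v,e}\,\tau_{v',e}\quad\text{for every } e=(v,v').
\]
Each $x$ belongs to at most $2^{nk/4}$ of the $2^{nk/2}$ sets $A_s$, so we may take $\alpha=2^{-nk/4}$.

Consider the event that all $|\xi_v|$ and $|\xi_e|$ are at most $k$, that all $|h_{v,e}|$ exceed $(k+2)\lambda$, and that $\prod_v|\cL_{7k\lambda}(R_v)|\le2^{nk/4}$. By Lemma \ref{lem:block} and Markov's inequality, it fails with probability at most
\[
2de^{-k^2/2}+d(k+2)\lambda+\left(16k\,2^{-k/8}\right)^n,
\]
which tends to zero because $d\le2^k$. On this event, let $\|x-X\|\le\lambda$. Then $D_e(x)=s_eN_e$ for every edge. Replacing $R_v$ by $x_v$ changes the left side of (\ref{eq:list}) by at most $3k\lambda$, so
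\[
\sgn h_v\in\cL_{k\lambda}(R_v)\subseteq\cL_{4k\lambda}(x_v)\subseteq\cL_{7k\lambda}(R_v).
\]
Taking $\tau_v=\sgn h_v$ shows that $x\in A_s$. Lemma \ref{lem:sq} now gives the result.
\end{proof}

\begin{remark}
Squaring is a bijection of $[0,\infty)$. In total variation, Proposition \ref{prop:abs} therefore also holds for the quadratic maps $z\mapsto(\langle w_i,z\rangle^2)_{i\le d}$. This is a worst-case counterpart to the smoothed results of \citet{Chen2023}.
\end{remark}

\subsection{Learning networks of width one}
We finally show that two neurons are necessary for the hardness results. The algorithm fits the marginals and then the covariances of the outputs, as in the simulation method of \citet{Cario1997}. It shares its pairwise structure with the algorithm of \citet{Wu2019}. With negative biases, the pairwise statistics may say very little about the weights, but they still determine the law of the output. We prove this with the formula of \citet{Price1958}, in the manner of the covariance inequality of \citet{Newman1980}.

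\begin{proposition}\label{prop:one}
There is an algorithm which, for every $F\in\cN_1(d,B)$ and $\varepsilon\in(0,1)$, returns a network $\hat F$ of width one with $\Was(P_{\hat F},P_F)\le\varepsilon$ and $\TV(P_{\hat F},P_F)\le\varepsilon$. Its running time, its number of statistical queries and their inverse tolerance are polynomial in $d$, $B$ and $1/\varepsilon$. In particular, it can be run with polynomially many samples.
\end{proposition}
\begin{proof}
Write $X_i=f_i(g_i)$, where $g_i=a_i\langle w_i,z\rangle/\|w_i\|$ and $f_i(t)=a_i(a_i\|w_i\|t+b_i)_+$. Each $f_i$ is nondecreasing and $B$-Lipschitz. The vector $g$ is Gaussian with a correlation matrix $C\succeq B^{-2}I$. Let $\gamma,\eta>0$ be inverse polynomial quantities, to be chosen below.

\emph{The algorithm.} For nondecreasing $f_i$ and $\hat f_i$, the quantity $\E|f_i(g_i)-\hat f_i(g_i)|$ equals the $L_1$ distance between the distribution functions of $f_i(g_i)$ and $\hat f_i(g_i)$. We query the distribution function of $X_i$ on a grid, and search a grid of functions $\hat f_i(t)=\hat a(\hat a\hat\sigma t+\hat b)_+$ with $\hat a=\pm1$, $\hat\sigma\in[1,B]$ and $|\hat b|\le B$. Grids of polynomial size make this distance smaller than any prescribed inverse polynomial. The third absolute moments are $O(B^3)$, so by the Cauchy--Schwarz inequality we can ensure that
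\[
\E\big(f_i(g_i)-\hat f_i(g_i)\big)^2\le\gamma^2 .
\]

Let $H_{ij}(t)=\E[\hat f_i(\xi)\hat f_j(\xi')]$, where $\xi,\xi'$ are standard Gaussian variables with correlation $t$. By Price's formula, $H_{ij}'(t)=\E[\hat f_i'(\xi)\hat f_j'(\xi')]\in[0,B^2]$. Truncated queries give numbers $m_{ij}$ within $B\gamma$ of $\E X_iX_j$. All $f_i(g_i)$ and $\hat f_i(g_i)$ have $L_2$ norm at most $2B$, so $|H_{ij}(C_{ij})-m_{ij}|\le5B\gamma$. We find a correlation matrix $\hat C$ with
\[
\hat C\succeq\frac{I}{2B^2},\qquad |H_{ij}(\hat C_{ij})-m_{ij}|\le6B\gamma\quad\text{for all } i<j .
\]
As $H_{ij}$ is monotone, the second condition restricts each entry to an interval. The feasible set is therefore convex, and it contains a ball of inverse polynomial radius around $C$ in the space of off-diagonal entries. The ellipsoid method finds $\hat C$ in polynomial time (see \citealp{Grotschel1988}). The output is the network $\hat X=\hat f(\hat g)$, where $\hat g\sim N(0,\hat C)$ and $\hat f$ acts coordinatewise.

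\emph{The Wasserstein distance.} Let $g^t\sim N(0,(1-t)C+t\hat C)$ and $\Delta=\hat C-C$. For smooth $\Psi$ with derivatives of polynomial growth, Price's formula reads
\[
\frac{\mathrm d}{\mathrm dt}\E\Psi(g^t)=\sum_{i<j}\Delta_{ij}\,\E\,\partial_i\partial_j\Psi(g^t).
\]
Let $\psi$ be $1$-Lipschitz and let $\psi_\eta$ be its convolution with $N(0,\eta^2I)$. Then $|\psi-\psi_\eta|\le\eta\sqrt d$ and $|\partial_i\partial_j\psi_\eta|\le1/\eta$. Since all $\hat f'_i$ are nonnegative,
\begin{align*}
\big|\E\psi_\eta(\hat f(\hat g))-\E\psi_\eta(\hat f(g))\big|
&\le\frac1\eta\sum_{i<j}|\Delta_{ij}|\int_0^1\E\big[\hat f_i'(g^t_i)\hat f_j'(g^t_j)\big]\,\mathrm dt\\
&=\frac1\eta\sum_{i<j}\big|H_{ij}(\hat C_{ij})-H_{ij}(C_{ij})\big| .
\end{align*}
This computation is valid for smooth $\hat f_i$. The inequality between its first and last terms extends to our $\hat f_i$ by mollification. By Kantorovich duality,
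\begin{equation}\label{eq:was}
\Was(P_{\hat F},P_F)\le d\gamma+2\eta\sqrt d+6d^2B\gamma/\eta .
\end{equation}
With $\eta=\sqrt\gamma$, this can be made smaller than any prescribed inverse polynomial.

\emph{The total variation distance.} Let $Q$ be the Markov kernel that adds independent $N(0,\rho^2)$ noise to each nonzero coordinate. For either network, the vector $Z$ of preactivations has covariance at least $I/(2B^2)$ and variances at least one. Adding $N(0,\rho^2I)$ noise to $Z$ changes its law by at most $B\rho\sqrt d$ in total variation. It changes the sign of some coordinate with probability at most $d\rho$, and otherwise it acts on the output as $Q$ does. Hence $\TV(P,PQ)\le2dB\rho$ for both $P=P_F$ and $P=P_{\hat F}$.

Let $t^2$ be the right side of (\ref{eq:was}), and couple $X$ and $\hat X$ optimally. Except with probability $(1+d)t$, we have $\|X-\hat X\|\le t$, and no coordinate of either vector has absolute value in $(0,t]$. The two vectors then have the same support, and their images under $Q$ are within $t/\rho$ in total variation. Therefore
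\[
\TV(P_{\hat F},P_F)\le4dB\rho+(1+d+1/\rho)\,t .
\]
It remains to take $\rho=\varepsilon/(8dB)$ and then $\gamma$ small enough.
\end{proof}

\section{Conclusions}\label{sec:4}
We have located the computational threshold for generative ReLU networks with one hidden layer and polynomially bounded weights and condition number. With one neuron per output, the marginals and covariances determine the distribution in a stable way, and a convex program learns it. With two neurons per output, the network can run a branching program on hidden signs. No efficient algorithm can then produce an approximate sampler unless parities can be learned with noise, and statistical query algorithms fail unconditionally.

We have not optimized the exponents. The hard networks have weights that grow polynomially with $d$, so a Wasserstein error of one is an inverse polynomial error relative to the scale of the data. Our results do not cover width two with weights of constant size. For the networks $|Wz|$ our bound is restricted to statistical queries, and it remains open whether, with polynomial weights, their hardness follows from a standard cryptographic assumption.

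\appendix
\section{}\label{app}
Here we prove the two estimates for a single block that were used in Proposition \ref{prop:abs}.

\begin{proof}[Proof of Lemma \ref{lem:block}]
Put $a=|g|$, $b=|h|$, $\epsilon=\sgn g$ and $\tau=\sgn h$. Let $\varphi_\lambda$ be the density of $N(0,\lambda^2)$, and define
\[
q(t)=\E\Big[\prod_{j\in C}\tau_j\cdot\varphi_\lambda\big(t-\langle\epsilon,a\rangle-\delta\langle\tau,b\rangle\big)\ \Big|\ a,b\Big].
\]
Conditioning on $y$ instead of $|y|$ can only increase the first quantity in the lemma, which is therefore at most $\E\int|q|$. The Fourier transform of $q$ satisfies
\[
|\hat q(\omega)|^2=e^{-\lambda^2\omega^2}\prod_{j=1}^k\cos^2(\omega a_j)\prod_{j\in C}\sin^2(\delta\omega b_j)\prod_{j\notin C}\cos^2(\delta\omega b_j).
\]
Since $\E\cos(2\omega a_j)=e^{-2\omega^2}$, independence gives
\[
\E|\hat q(\omega)|^2=e^{-\lambda^2\omega^2}\left(\frac{1+e^{-2\omega^2}}2\right)^{k}\left(\frac{1-e^{-2\delta^2\omega^2}}2\right)^{|C|}\left(\frac{1+e^{-2\delta^2\omega^2}}2\right)^{k-|C|}.
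\]
For $|\omega|\le k$ this is at most $\delta^2\omega^2$, because $C$ is nonempty. For $k<|\omega|\le k/\delta$ it is at most $2\cdot2^{-k}$, and for $|\omega|>k/\delta$ it is at most $2\cdot4^{-k}e^{-\lambda^2\omega^2}$. By Plancherel's theorem, for large $k$,
\[
\E\int q^2\le\frac1{2\pi}\left(k^32^{-k}+4k\,2^{-k/2}+4\cdot2^{-k/8}\right)\le2^{-k/8}.
\]
The function $|q|$ is bounded by the conditional density of $y$, and $\Var y\le2k$. Splitting the integral at $|t|=k$ and using the Cauchy--Schwarz inequality, we obtain for large $k$
\[
\E\int|q|\le\sqrt{2k}\;2^{-k/16}+2e^{-k/4}\le2^{-k/20}.
\]

For the second estimate, let $\rho=7k\lambda$. If a pair $(\epsilon',\tau')$ satisfies (\ref{eq:list}) at $R$, then this pair or its negative satisfies
\[
|\langle\epsilon',a\rangle+\delta\langle\tau',b\rangle-y|\le\rho .
\]
Index the pairs by the sets $I$ and $J$ of positions at which they differ from $\epsilon$ and $\tau$. The expression inside the absolute value is then
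\[
-2\sum_{j\in I}g_j-2\delta\sum_{j\in J}h_j-\lambda\xi .
\]
It is Gaussian, with standard deviation at least $2$ if $I\ne\emptyset$, and at least $2\delta$ if $J\ne\emptyset$. A Gaussian variable with standard deviation $\sigma$ lies in $[-\rho,\rho]$ with probability at most $\rho/\sigma$. Hence
\[
\E|\cL_\rho(R)|\le2\left(1+\frac{2^k\rho}{2\delta}+\frac{4^k\rho}{2}\right)\le2+14k\,2^{k/8}\le16k\,2^{k/8}.\qedhere
\]
\end{proof}

\end{document}
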